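\documentclass[a4paper,11pt]{article}

\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Nearly unstable autoregressive processes: necessary and sufficient conditions for convergence, and multiplicative chaos at the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We study AR($\infty$) processes with iid centered innovations of finite variance and non-negative coefficients $a_n\phi_i$, where $\phi$ is a fixed probability and $a_n\leq 1$. Jaisson and Rosenbaum \cite{JR} obtained scaling limits for their cumulated sums. We give necessary and sufficient conditions for the process itself to have a non-zero scaling limit in $C[0,1]$, and for the cumulated process to have a non-Brownian one. For aperiodic $\phi$, we also characterize convergence in H\"older norms, with an extra assumption at one exponent. Finally, let $\phi$ be aperiodic with tail equivalent to $K/\sqrt{x}$, and let $\sqrt n(1-a_n)$ converge. We show that the normalized exponential of $\gamma$ times the process, whenever it is defined, converges to a Gaussian multiplicative chaos if $0<\gamma<\sqrt2\,\pi K$ and to zero if $\gamma\geq\sqrt2\,\pi K$.
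\end{abstract}

\section{Introduction}

\noindent Let $\phi$ be a probability on $\{1,2,\ldots\}$ and let $(\varepsilon_k)_{k\geq1}$ be iid centered random variables with variance one. This paper is about the autoregressive processes of infinite order defined by $y^n_0=0$ and
\begin{equation}\label{ar}
y^n_k=\varepsilon_k+a_n\sum_{i=1}^{k}\phi_i\,y^n_{k-i},\qquad 1\leq k\leq n,
\end{equation}
where $0<a_n\leq1$. They are called nearly unstable when $a_n$, the sum of the coefficients, approaches one as the length $n$ of the sample grows.\\

\noindent For autoregressions of finite order, near instability leads to the Ornstein-Uhlenbeck process, see \cite{CW,Ph,MPZ}. The infinite order case is due to Jaisson and Rosenbaum \cite{JR}, who adapted their method for Hawkes processes, see \cite{JR15,JR16}. They assume either that $\phi$ has a finite mean (then set $\alpha=1$) or that its tail is equivalent to $Kx^{-\alpha}$ with $\alpha\in(0,1)$, and that $n^\alpha(1-a_n)$ has a positive limit. They prove that the rescaled \emph{cumulated} sums of $y^n$ converge to a Gaussian Volterra process. For $\alpha>1/2$, this limit is the integral of a process with Hurst parameter $H=\alpha-1/2$, and for $\alpha=1/2$ they point out an analogy with the multifractal model of \cite{BKM}. Their theorems do not give a limit for $y^n$ itself, nor for its exponential, which is the volatility in their application.\\

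\noindent Later work has mostly dealt with counting processes. Cumulated INAR($\infty$) processes are treated in \cite{WCHW}. For power law kernels with $\alpha>1/2$, limit theorems for the non-cumulated intensity of Hawkes and INAR models can be found in \cite{HXZ,WWZ1,WWZ2}, and a log-normal rough limit is derived from a Poisson order flow in \cite{HHWX}. These results give sufficient conditions. For a fixed linear process, invariance principles with $H<1/2$ are known under moment assumptions, see \cite{Da,DMP,WS}, and the order $1/H$ of the required moments is essentially optimal, see \cite{JN}. Exact tail conditions for H\"older convergence are known for random walks and for nearly unstable AR(1) processes, see \cite{RS,MRS}. At $H=0$, multiplicative chaos has been obtained from Gaussian fractional models as $H$ tends to zero, see \cite{FFGS,HN,NR}. For chaos built on sums of independent non-Gaussian fields, see \cite{Ju}.\\

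\noindent Our main result, Theorem \ref{t2}, starts from \eqref{ar} with no further assumption. It says that $y^n$ has a non-zero scaling limit in $C[0,1]$, for some normalization, if and only if three conditions hold. The sequence $\phi$ must be aperiodic. The pair $(\phi,a_n)$ must satisfy a regular variation condition with index $\alpha>1/2$. And the innovations must satisfy a tail condition, which in the setting of \cite{JR} reads
$$\PP[|\varepsilon_1|>x]=o(x^{-1/H}).$$
Theorem \ref{t1} shows that the same regular variation condition, with any $\alpha\in(0,1]$, is necessary and sufficient for the cumulated process to have a non-Brownian limit. Its direct half contains both theorems of \cite{JR}. For aperiodic $\phi$, Theorem \ref{t3} identifies the H\"older norms in which these convergences hold, under an extra assumption when the H\"older exponent of the cumulated process equals $\alpha$. Theorem \ref{t4} turns the multifractal analogy into a limit theorem. For aperiodic $\phi$ with tail equivalent to $K/\sqrt x$ and convergent $\sqrt n(1-a_n)$, the normalized exponential of $\gamma y^n$ converges to a Gaussian multiplicative chaos in the whole subcritical range, and to zero outside it. The only additional requirement is $\E[e^{\gamma\varepsilon_1}]<\infty$, without which the normalization is undefined.\\

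\noindent No monotonicity or pointwise estimate on the $\phi_i$ is assumed. For tightness, we use instead the positive definiteness of renewal sequences. It allows us to split the response to a shock into frequency bands whose uniform norms add up to one, so that a large innovation is paid for only once over all scales. For the chaos, we condition on the past at dyadic lags, which reduces the whole subcritical range to a martingale inequality.\\

\noindent Section \ref{gs} studies the moving average coefficients of $y^n$, and Section \ref{asy} defines the rescaled processes. The three invariance principles are in Section \ref{main}, and the volatility is the subject of Section \ref{vol}. The tightness proofs are given in the appendix. Throughout, $C$ is a positive constant which does not depend on $n$ and whose value can change. We use the standard facts on regular variation from \cite{BGT}.

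\section{Geometric sums and regular variation}\label{gs}

\subsection{The renewal sequence}

\noindent Let $X$ have law $\phi$. We call $\phi$ aperiodic if the greatest common divisor of its support is one. For $\operatorname{Re}z\geq0$, set
$$\Phi(z)=1-\E[e^{-zX}],\qquad \eta_n=\Phi(1/n).$$
We define the following sequences, which vanish at negative indices:
$$\psi^n=\sum_{l\geq0}(a_n\phi)^{*l},\qquad u=\sum_{l\geq0}\phi^{*l},\qquad U^n_k=\sum_{j\leq k}\psi^n_j.$$
When $a_n<1$, $(1-a_n)\psi^n$ is the law of the geometric sum used in \cite{JR}. In all cases, $\psi^n_j$ is the probability that a random walk with step law $\phi$, killed with probability $1-a_n$ before each step, visits $j$. Hence $0\leq\psi^n_j\leq u_j\leq1=\psi^n_0$, and
\begin{equation}\label{lap}
\sum_{j\geq0}\psi^n_je^{-jz}=\frac1{1-a_n+a_n\Phi(z)},\qquad \operatorname{Re}z>0.
\end{equation}
The Markov property at the first visit to $(j-h,j]$, and then \eqref{lap} for $u$, give
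\begin{equation}\label{sub}
U^n_j-U^n_{j-h}\leq U^n_{h-1}\leq e/\eta_h,\qquad h\geq1.
\end{equation}

\subsection{The regularly varying case}

\begin{assumption}\label{A}
The function $\Phi$ is regularly varying at $0+$ with index $\alpha\in(0,1]$, and $(1-a_n)/\eta_n\to\lambda\in[0,\infty)$.
\end{assumption}

\noindent For $\alpha<1$, the first condition means that $\PP[X>x]$ is regularly varying with index $-\alpha$, and then $\eta_n\sim\Gamma(1-\alpha)\PP[X>n]$. For $\alpha=1$, it means that $\E[X\wedge x]$ is slowly varying, and then $\eta_n\sim\E[X\wedge n]/n$. The setting of \cite{JR} is the case where $\lambda>0$ and $n^\alpha\eta_n$ has a positive finite limit.\\

\noindent With $E_{\alpha,\alpha}$ the Mittag-Leffler function, let
$$f(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)=\sum_{l\geq0}\frac{(-\lambda)^lt^{\alpha l+\alpha-1}}{\Gamma(\alpha l+\alpha)},\qquad F(t)=\int_0^tf(s)ds.$$
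The function $f$ is non-negative and has Laplace transform $1/(\lambda+z^\alpha)$. By \eqref{lap} and the continuity theorem for Laplace transforms, Assumption \ref{A} implies
\begin{equation}\label{vague}
\eta_n\sum_{j\geq0}\psi^n_j\delta_{j/n}\longrightarrow f(t)dt\quad\text{vaguely on }[0,\infty).
\end{equation}
We shall also need a bound at all frequencies. Write $\Psi_n(\theta)$ for the value of \eqref{lap} at $z=1/n+i\theta$.

\begin{lemma}\label{fourier}
Suppose that Assumption \ref{A} holds and that $\phi$ is aperiodic. Then $\Phi(|z|)\leq C|\Phi(z)|$ for $0\leq\operatorname{Re}z\leq1$ and $|\operatorname{Im}z|\leq\pi$. Moreover, for each $\alpha'\in(0,\alpha)$,
$$|\Psi_n(\theta)|\leq C\eta_n^{-1}(1+n|\theta|)^{-\alpha'},\qquad|\theta|\leq\pi.$$
\end{lemma}

\begin{proof}
For $x>0$, the function $z\mapsto\exp(-\Phi(xz)/\Phi(x))$ is the Laplace transform of a compound Poisson law. As $x\to0$, it tends to $\exp(-z^\alpha)$ for $z>0$. These laws therefore converge weakly, and their transforms converge uniformly on the half-disc $\{\operatorname{Re}z\geq0,|z|\leq1\}$. On this connected set, $z^\alpha-\Phi(xz)/\Phi(x)$ is continuous, vanishes at $0$, and its exponential tends uniformly to one. So it tends uniformly to zero. Taking $|z|=1$ shows that $|\Phi(w)|\sim\Phi(|w|)$ as $w\to0$ in the closed half-plane. By aperiodicity, $0$ is the only zero of $\Phi$ in the rectangle, and the first bound follows by compactness.

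Since $\operatorname{Re}\Phi\geq0$, we have $|1-a_n+a_n\Phi(z)|\geq a_n|\Phi(z)|$, and $a_n\to1$. For $z=1/n+i\theta$, Potter's bounds give $\eta_n(n|z|)^{\alpha'}\leq C\Phi(|z|)$. This proves the second bound.
\end{proof}

\subsection{A converse}

\noindent That scaling limits force regular variation is an idea of Lamperti \cite{La}. Here the model changes with $n$ through the unknown sequence $a_n$ and is only observed up to time $n$, so a separate argument is needed. For a sequence $d_n>0$, set
$$\nu_n=\frac1{d_n}\sum_{j\geq0}\psi^n_j\delta_{j/n}.$$

\begin{proposition}\label{conv}
Suppose that $\nu_n$ converges vaguely on $[0,1)$ to a locally finite measure $\nu$ which is not of the form $c\delta_0$, $c\geq0$. Then Assumption \ref{A} holds and $d_n\eta_n$ has a limit in $(0,\infty)$.
\end{proposition}

\begin{proof}
Let $\mu_n$ be the measure on $[0,\infty)$ with density $d_n(1-a_n\PP[X\leq nt])$. Summing the equation $\psi^n=\delta_0+a_n\phi*\psi^n$ gives
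$$\sum_{j\leq x}\psi^n_j\big(1-a_n\PP[X\leq x-j]\big)=1,\qquad x\geq0.$$
In other words, $\mu_n*\nu_n$ is the Lebesgue measure, denoted by $\mathrm{Leb}$. By \eqref{sub}, $\nu_n([0,1])\leq2\nu_n([0,1/2])$, so $\liminf\nu_n([0,1/2])>0$. Since $\mu_n([0,1])\nu_n([0,1/2])\leq3/2$, the masses $\mu_n([0,1])$ are bounded. Every vague limit point $\mu$ satisfies $\mu*\nu=\mathrm{Leb}$ on $[0,1)$. For two limit points, we get $\mu*\mathrm{Leb}=\mu*\nu*\mu'=\mu'*\mathrm{Leb}$ there, hence $\mu=\mu'$. Thus $\mu_n\to\mu$ vaguely on $[0,1)$.

Put $G(x)=\E[X\wedge x]/x$, $A_n=d_n(1-a_n)$ and $B_n=d_na_n$. The function $G$ is non-increasing and tends to zero, and $\mu_n([0,t])=t(A_n+B_nG(nt))$ is concave in $t$. Therefore
\begin{equation}\label{AB}
A_n+B_nG(nt)\longrightarrow g(t):=\mu([0,t])/t
\end{equation}
locally uniformly on $(0,1)$, and $g$ is continuous and non-increasing. If $g$ were constant, the identity $\mu*\nu=\mathrm{Leb}$ would make $\nu$ a multiple of $\delta_0$. So we can fix $0<t_1<t_2<1$ with $g(t_1)>g(t_2)$.

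Let $\Delta(x)=G(t_1x)-G(t_2x)$. By \eqref{AB}, for $s\in(0,1]$,
$$B_{\lfloor x\rfloor}\Delta(sx)\underset{x\to\infty}{\longrightarrow}g(st_1)-g(st_2).$$
Hence $\Delta(sx)/\Delta(x)$ has a positive finite limit for all $s$ in an interval. By \cite[Theorem 1.4.1]{BGT}, $\Delta$ is regularly varying with some index $-\alpha$. As $A_n\geq0$, \eqref{AB} also gives
$$\liminf_{x\to\infty}\frac{\Delta(x)}{G(t_1x)}\geq1-\frac{g(t_2)}{g(t_1)}>0.$$
So $G$, and with it $\Delta$, decays at least like a power, which means that $\alpha>0$. From $G(t_1x)=\sum_{k\geq0}\Delta((t_2/t_1)^kx)$ and Potter's bounds, we deduce that $G(t_1x)/\Delta(x)\to(1-(t_1/t_2)^\alpha)^{-1}$.

Thus $G$ is regularly varying with index $-\alpha$, and $\alpha\leq1$ because $xG(x)$ is non-decreasing. Moreover $B_nG(n)$ has a limit in $(0,\infty)$, and then $A_n$ converges by \eqref{AB}. Since $B_n\to\infty$, we have $a_n\to1$ and $d_n\sim B_n$. Finally, $\Phi(z)=z\int_0^\infty e^{-zx}d(xG(x))$, so Karamata's theorem gives $\Phi(1/x)\sim\Gamma(2-\alpha)G(x)$. It follows that $\Phi$ is regularly varying with index $\alpha$, that $d_n\eta_n$ has a limit in $(0,\infty)$, and that $(1-a_n)/\eta_n=A_n/(d_n\eta_n)$ converges.
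\end{proof}

\section{The asymptotic setting}\label{asy}

\noindent The solution of \eqref{ar} and its cumulated sums are\footnote{In \cite{JR}, the first innovation has index $0$. We shift time by one step so that all paths start from zero.}
$$y^n_k=\sum_{j=1}^k\psi^n_{k-j}\varepsilon_j,\qquad s^n_k=\sum_{j=1}^ky^n_j=\sum_{j=1}^kU^n_{k-j}\varepsilon_j.$$
We extend them to real indices by linear interpolation. For $t\in[0,1]$, set
$$Z^n_t=\frac{\eta_n}{\sqrt n}\,s^n_{nt},\qquad Y^n_t=\eta_n\sqrt n\,y^n_{nt}.$$
Under Assumption \ref{A}, and with $W$ a Brownian motion, the candidate limits are the continuous versions of
$$Z_t=\int_0^tF(t-s)dW_s,\qquad Y_t=\int_0^tf(t-s)dW_s.$$
The process $Y$ is defined only for $\alpha>1/2$, and then $Z_t=\int_0^tY_sds$.\\

\noindent For $0<\beta<\alpha+1/2$, we consider the following condition on the innovations:
\begin{equation}
n\,\PP[|\varepsilon_1|>b_n]\longrightarrow0,\qquad\text{where }b_n=b_n(\beta)=n^{1/2-\beta}/\eta_n.\tag{$T_\beta$}
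\end{equation}
The sequence $b_n$ is regularly varying with index $\alpha+1/2-\beta>0$. Hence $(T_\beta)$ is unchanged when $b_n$ is multiplied by a positive constant. It follows from the finite variance when $\beta<\alpha$. If $n^\alpha\eta_n$ has a positive finite limit, it reads
$$\PP[|\varepsilon_1|>x]=o\big(x^{-1/(\alpha+1/2-\beta)}\big).$$
Its necessity will come from the next lemma. Let $\cF_k=\sigma(\varepsilon_1,\ldots,\varepsilon_k)$, with $\cF_k$ trivial for $k\leq0$.

\begin{lemma}\label{nec}
Let $x^n$ be either $y^n$ or $s^n$. If $\max_{1\leq k\leq n}|x^n_k-x^n_{k-1}|/b_n\to0$ in probability, then $(T_\beta)$ holds.
\end{lemma}

\begin{proof}
The variable $x^n_k-x^n_{k-1}-\varepsilon_k$ is $\cF_{k-1}$-measurable. Let $p_n=\inf_{x\in\mathbb R}\PP[|\varepsilon_1+x|>b_n/3]$. Successive conditioning shows that the maximum is at most $b_n/3$ with probability at most $(1-p_n)^n$. Hence $np_n\to0$. Separating the cases $|x|\leq2b_n/3$ and $|x|>2b_n/3$ gives
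$$p_n\geq\min\big(\PP[|\varepsilon_1|>b_n],\,\PP[|\varepsilon_1|\leq b_n/3]\big),$$
and the second probability tends to one.
\end{proof}

\section{Main results}\label{main}

\noindent In Theorems \ref{t1} and \ref{t2}, the probability $\phi$ and the sequences $a_n\in(0,1]$ and $d_n>0$ are arbitrary.

\subsection{The cumulated process}

\begin{theorem}\label{t1}
The processes $(s^n_{nt}/(d_n\sqrt n))_{t\in[0,1]}$ converge in law in $C[0,1]$ to a limit which is not a constant multiple (possibly zero) of a Brownian motion if and only if Assumption \ref{A} holds and $d_n\eta_n\to d\in(0,\infty)$. The limit is then $Z/d$.
\end{theorem}

\begin{proof}
Let $W^n$ be the polygonal line with $W^n_{k/n}=n^{-1/2}(\varepsilon_1+\cdots+\varepsilon_k)$. All paths are extended by zero to negative times. We have
\begin{equation}\label{wn}
\frac{s^n_{nt}}{d_n\sqrt n}=\int W^n_{t-v}\,\nu_n(dv)=(W^n*\nu_n)_t,
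\end{equation}
since both sides agree at the points $k/n$ and are affine in between. Let $T\leq1$ and suppose that $\nu_n\to\nu$ vaguely on $[0,T')$ for some $T'>T$. If continuous functions $x_n$ vanishing at $0$ converge uniformly to $x$, then the $x_n*\nu_n$ are equicontinuous on $[0,T]$ and converge pointwise to $x*\nu$, hence uniformly. By Donsker's theorem and the extended continuous mapping theorem, \eqref{wn} converges in law to $W*\nu$ in $C[0,T]$. In view of \eqref{vague}, this proves sufficiency. Indeed $W*f=Z$, and $Z$ is not a multiple of a Brownian motion since $\E[Z_t^2]$ has exact order $t^{2\alpha+1}$ near zero.

For necessity, note that the variables $(\sum_jc_j\varepsilon_j)^2$ with $\sum_jc_j^2=1$ are uniformly integrable. To see this, split $\varepsilon_j$ into a bounded centered part, for which the sums have bounded fourth moments, and a centered part of small variance. Consequently, when linear combinations of the $\varepsilon_j$ converge in law, their variances are bounded and converge. The variance of \eqref{wn} at $t=k/n$ is $v_n(k/n)$, where
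$$v_n(t)=\int_0^t\nu_n([0,s])^2ds.$$
Using the times $\lfloor nt\rfloor/n$ and $\lceil nt\rceil/n$, we see that $v_n$ converges pointwise on $[0,1]$. These functions are convex, so their right derivatives converge at all but countably many points of $(0,1)$. Thus $\nu_n$ converges vaguely on $[0,1)$ to some $\nu$, and the limit process has the law of $W*\nu$ on $[0,1)$. By hypothesis, $\nu$ is not a multiple of $\delta_0$, and Proposition \ref{conv} applies.
\end{proof}

\subsection{The process itself}

\begin{theorem}\label{t2}
The processes $(\sqrt n\,y^n_{nt}/d_n)_{t\in[0,1]}$ converge in law in $C[0,1]$ to a limit which is not almost surely zero if and only if
\begin{enumerate}
\item[(i)] $\phi$ is aperiodic,
\item[(ii)] Assumption \ref{A} holds with $\alpha>1/2$, and $d_n\eta_n\to d\in(0,\infty)$,
\item[(iii)] $(T_1)$ holds, that is, $n\,\PP[|\varepsilon_1|>1/(\eta_n\sqrt n)]\to0$.
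\end{enumerate}
The limit is then $Y/d$.
\end{theorem}

\noindent When $\phi$ has a finite mean, (iii) is automatic and $Y$ is an Ornstein-Uhlenbeck process (a Brownian motion if $\lambda=0$). When $\phi_i\sim Ki^{-2}$, the limit is the same, but (iii) becomes $\PP[|\varepsilon_1|>x]=o((x\log x)^{-2})$. So a finite variance can be insufficient even for $\alpha=1$.\\

\noindent The main step is the following proposition, which is proved in the appendix.

\begin{proposition}\label{tight1}
Suppose that $\phi$ is aperiodic, that Assumption \ref{A} holds with $\alpha>1/2$, and that $(T_1)$ holds. Then $(Y^n)$ is tight in $C[0,1]$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t2}]
By the trapezoidal rule,
\begin{equation}\label{trap}
\sup_{t\leq1}\Big|Z^n_t-\int_0^tY^n_sds\Big|\leq\frac3n\sup_{t\leq1}|Y^n_t|.
\end{equation}
Assume (i)--(iii). By Proposition \ref{tight1}, \eqref{trap} and Theorem \ref{t1}, the sequence $(Y^n)$ is tight and the primitive of any limit point has the law of $Z$. So every limit point has the law of $Y$.

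Conversely, suppose that there is a non-zero limit $V$. By \eqref{trap}, $s^n_{nt}/(d_n\sqrt n)$ converges to $\int_0^tV_sds$, which is not a multiple of a Brownian motion. Theorem \ref{t1} gives Assumption \ref{A} and $d_n\eta_n\to d$, and shows that $Z$ has $C^1$ paths. The Gaussian variables $(Z_{1/2+h}-Z_{1/2})/h$ then converge as $h\downarrow0$, so their variances stay bounded. These variances are at least $\int_0^{1/2}h^{-2}(F(s+h)-F(s))^2ds$. By Fatou's lemma, $f$ is square integrable near zero, that is, $\alpha>1/2$. This gives (ii), and $V$ has the law of $Y/d$.

If $\phi$ were carried by $\ell\mathbb Z$ with $\ell\geq2$, so would be $\psi^n$, and $y^n_n$ and $y^n_{n-1}$ would be independent. In the limit, the non-degenerate variable $Y_1$ would be independent of itself. This gives (i). Finally, tightness implies that the largest one-step increment of $Y^n$ tends to zero in probability, and Lemma \ref{nec} gives (iii).
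\end{proof}

\subsection{H\"older norms}

\noindent For $0<r<1$, let
$$w_r(x,\delta)=\sup_{0<|t-s|\leq\delta}\frac{|x(t)-x(s)|}{|t-s|^r}.$$
We denote by $\cH^r$ the separable Banach space of functions on $[0,1]$ with $x(0)=0$ and $w_r(x,0+)=0$, with norm $w_r(x,1)$. A sequence $(V^n)$ is tight in $\cH^r$ if and only if
\begin{equation}\label{crit}
\lim_{\delta\to0}\limsup_{n\to\infty}\PP[w_r(V^n,\delta)>\tau]=0\quad\text{for all }\tau>0,
\end{equation}
see \cite{RS}.

\begin{theorem}\label{t3}
Suppose that Assumption \ref{A} holds and that $\phi$ is aperiodic. Let $0<\beta<\alpha+1/2$. If $\beta=\alpha$, assume in addition that $\inf_nn^\alpha\eta_n>0$.
\begin{enumerate}
\item[(i)] If $\beta<1$, then $Z^n$ converges in law to $Z$ in $\cH^\beta$ if and only if $(T_\beta)$ holds.
\item[(ii)] If $\beta>1$, then $Y^n$ converges in law to $Y$ in $\cH^{\beta-1}$ if and only if $(T_\beta)$ holds.
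\end{enumerate}
\end{theorem}

\noindent Theorem \ref{t2} is the case $\beta=1$ of this scale. The additional assumption always holds in the setting of \cite{JR}. The range of $\beta$ cannot be enlarged: near zero, the standard deviations of $Z_t$ and $Y_t$ have exact orders $t^{\alpha+1/2}$ and $t^{\alpha-1/2}$, so the limits do not live in the corresponding spaces when $\beta\geq\alpha+1/2$. The tightness is again proved in the appendix.

\begin{proposition}\label{tight2}
Under the assumptions of Theorem \ref{t3} and $(T_\beta)$, the sequence $(Z^n)$ is tight in $\cH^\beta$ if $\beta<1$, and $(Y^n)$ is tight in $\cH^{\beta-1}$ if $\beta>1$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t3}]
Under $(T_\beta)$, the limit points are identified by Theorem \ref{t1} and \eqref{trap}. Conversely, convergence implies \eqref{crit}. So $w_\beta(Z^n,1/n)$ in case (i), and $w_{\beta-1}(Y^n,1/n)$ in case (ii), tend to zero in probability. They are at least $\max_k|s^n_k-s^n_{k-1}|/b_n$ and $\max_k|y^n_k-y^n_{k-1}|/b_n$ respectively, and Lemma \ref{nec} gives $(T_\beta)$.
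\end{proof}

\section{Application to volatility modeling}\label{vol}

\noindent Following \cite{JR}, we now regard a multiple of $y^n$ as a log-volatility. In this section, Assumption \ref{A} holds, $\phi$ is aperiodic and $\gamma>0$ is fixed.

\subsection{The case $\alpha>1/2$}

\noindent By Theorem \ref{t2}, the spot volatility $\exp(\gamma Y^n)$ converges in law to $\exp(\gamma Y)$ in $C[0,1]$ if and only if $(T_1)$ holds. For coefficients with a pure power tail and the value $H=0.1$ suggested by \cite{GJR}, the exact requirement is $\PP[|\varepsilon_1|>x]=o(x^{-10})$. This restriction cannot be seen on the cumulated log-volatility in $C[0,1]$.

\subsection{The case $\alpha<1/2$}

\noindent For $\alpha\leq1/2$, Theorem \ref{t2} rules out a non-zero limit in $C[0,1]$, and we look at the volatility as a measure. From now on we assume that
$$\E[e^{\gamma\varepsilon_1}]<\infty.$$
Since $0\leq\psi^n_j\leq\psi^n_0=1$, this is exactly the condition under which we can define
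$$\cE_k=\frac{e^{\gamma y^n_k}}{\E[e^{\gamma y^n_k}]},\qquad M_n=\frac1n\sum_{k=1}^n\cE_k\,\delta_{k/n}.$$
Finite measures on $[0,1]$ carry the weak topology, and $\varphi$ denotes a continuous function on $[0,1]$ with $|\varphi|\leq1$. Recall that random measures on $[0,1]$ converge in law to a random measure $M$ as soon as their integrals against each such $\varphi$ converge in law to $M(\varphi)$.\\

\noindent The function $\Lambda(x)=\log\E[e^{x\varepsilon_1}]$ is finite and non-negative on $[0,\gamma]$, and $\Lambda(x)\sim x^2/2$ as $x\downarrow0$ by dominated convergence. For an integer $h\geq1$, let
$$\cE^h_k=\E[\cE_k|\cF_{k-h}]=\prod_{j=h}^{k-1}\exp\big(\gamma\psi^n_j\varepsilon_{k-j}-\Lambda(\gamma\psi^n_j)\big),\qquad M^h_n=\frac1n\sum_{k=1}^n\cE^h_k\,\delta_{k/n}.$$
Then
\begin{equation}\label{mom}
\log\E[(\cE^h_k)^p]=\sum_{j=h}^{k-1}\big(\Lambda(p\gamma\psi^n_j)-p\Lambda(\gamma\psi^n_j)\big).
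\end{equation}
We compare different lags by an argument familiar from the stochastic sewing lemma \cite{Le}. Let $1<p\leq2$ and $h\leq n$, and let $D_k$ be $\cF_k$-measurable with $\E[D_k|\cF_{k-h}]=0$. Then
\begin{equation}\label{vbe}
\Big\|\frac1n\sum_{k=1}^nD_k\Big\|_p\leq4\Big(\frac hn\Big)^{1-1/p}\max_{k\leq n}\|D_k\|_p.
\end{equation}
Indeed, each of the $h$ residue classes modulo $h$ consists of at most $2n/h$ martingale differences, to which we apply the inequality $\E|\sum D_k|^p\leq2\sum\E|D_k|^p$ of von Bahr and Esseen \cite{BE}.

\begin{lemma}\label{short}
Fix $h$. If $\max_{k\leq n}\|\cE^h_k\|_p=o(n^{1-1/p})$ for some $p\in(1,2]$, then $M_n(\varphi)-M^h_n(\varphi)\to0$ in $L^1$.
\end{lemma}

\begin{proof}
The variable $R_k=\cE_k/\cE^h_k$ has mean one, is independent of $\cF_{k-h}$, and is at most $\prod_{0\leq j<h\wedge k}(1+e^{\gamma\varepsilon_{k-j}})$. So the $R_k$ are uniformly integrable in $k$ and $n$. For $A>0$, write
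$$\cE_k-\cE^h_k=\cE^h_k\big(R_k\wedge A-\E[R_k\wedge A]\big)+\cE^h_k\big((R_k-A)^+-\E[(R_k-A)^+]\big).$$
By \eqref{vbe}, the contribution of the first terms tends to zero in $L^p$. That of the second terms has $L^1$ norm at most $2\sup_{k,n}\E[(R_k-A)^+]$, which tends to zero as $A\to\infty$.
\end{proof}

\begin{proposition}
If $\alpha<1/2$, then $M_n$ converges in probability to the Lebesgue measure.
\end{proposition}

\begin{proof}
Parseval's identity and Lemma \ref{fourier} give $\sum_ju_j^2e^{-2j/n}\leq C\int_0^\pi\Phi(\theta)^{-2}d\theta<\infty$, so $u\in\ell^2$. By \eqref{mom} with $p=2$, $\sup_{k,n}\|\cE^h_k-1\|_2\to0$ as $h\to\infty$. We conclude by applying Lemma \ref{short} for large fixed $h$.
\end{proof}

\subsection{The case $\alpha=1/2$}

\noindent Suppose that $\PP[X>x]\sim K/\sqrt x$ with $K>0$. Then $\sqrt n\,\eta_n\to K\sqrt\pi$, and Assumption \ref{A} says that $\sqrt n(1-a_n)$ converges. Set
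$$\sigma=\frac1{\pi K},\qquad J(t)=\frac{f(t)}{K\sqrt\pi}=\frac\sigma{\sqrt t}+O(1),\quad 0<t\leq1.$$
For $0<\delta<1$, define
$$\omega^\delta_t=\int_0^{(t-\delta)^+}J(t-s)dW_s,\qquad\cG^\delta_t=\exp\Big(\gamma\omega^\delta_t-\frac{\gamma^2}2\E[(\omega^\delta_t)^2]\Big),\qquad N^\delta(dt)=\cG^\delta_tdt.$$
Uniformly for $\delta\leq s\leq t\leq1$, we have
\begin{equation}\label{cov}
\E[\omega^\delta_s\omega^\delta_t]=\int_\delta^sJ(v)J(v+t-s)dv=\sigma^2\log\frac t{\delta+t-s}+O(1).
\end{equation}
Thus $\omega^\delta$ regularizes a log-correlated field, which is the distributional derivative of $Z/(K\sqrt\pi)$. The limit of $N^\delta$ is the Gaussian multiplicative chaos of this field, see \cite{Ka,Sh} for the general theory. Its existence is recovered in the proof below.

\begin{theorem}\label{t4}
Suppose that $\phi$ is aperiodic, $\PP[X>x]\sim K/\sqrt x$, $\sqrt n(1-a_n)$ has a finite limit, and $\E[e^{\gamma\varepsilon_1}]<\infty$.
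\begin{enumerate}
\item[(i)] If $0<\gamma<\sqrt2\,\pi K$, then $N^\delta$ converges in probability as $\delta\to0$ to a random measure $N$ with $\E[N(dt)]=dt$, and $M_n$ converges in law to $N$.
\item[(ii)] If $\gamma\geq\sqrt2\,\pi K$, then $M_n([0,1])\to0$ in probability.
\end{enumerate}
\end{theorem}

\noindent We use the strong renewal theorem of Caravenna and Doney \cite[Theorem 1.5]{CD}: for aperiodic $\phi$ with $\PP[X>x]\sim K/\sqrt x$, and with no other assumption,
\begin{equation}\label{srt}
u_j\sim\sigma/\sqrt j.
\end{equation}
We first treat the lags of order $n$.

\begin{lemma}\label{long}
For fixed $\delta\in(0,1)$, $M_n^{\lceil\delta n\rceil}(\varphi)$ converges in law to $N^\delta(\varphi)$.
\end{lemma}

\begin{proof}
Let $J_n(t)=\sqrt n\,\psi^n_{\lfloor nt\rfloor}$. By \eqref{srt}, $J_n(t)\leq C/\sqrt t$, and by \eqref{vague}, $\int_0^tJ_n\to\int_0^tJ$. From \eqref{lap}, we get $a_n\psi^n=u-(1-a_n)u*\psi^n$. With $t>0$ and $m=\lfloor nt\rfloor$, this reads
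$$a_nJ_n(t)=\sqrt n\,u_m-\sqrt n(1-a_n)\sum_{j=0}^mu_{m-j}\psi^n_j.$$
For $0<\tau<t/2$, the part of the sum with $j\leq m-\tau n$ converges to $\int_0^{t-\tau}\sigma(t-v)^{-1/2}J(v)dv$, by \eqref{srt} and \eqref{vague}. The upper limit of the remaining part is at most $C\sqrt{\tau/t}$. So $J_n(t)$ converges for each $t>0$. By dominated convergence, the limit is $J$ almost everywhere, and $J_n\to J$ in $L^2[\delta,1]$.

Let $h=\lceil\delta n\rceil$. The sums $\sum_{j=h}^{\lceil nt\rceil-1}\psi^n_j\varepsilon_{\lceil nt\rceil-j}$ have coefficients $O(n^{-1/2})$, and their covariances converge to those of $\omega^\delta$. By Lindeberg's theorem and $\Lambda(x)\sim x^2/2$, the finite dimensional laws of $Q^n_t=\varphi(\lceil nt\rceil/n)\cE^h_{\lceil nt\rceil}$ converge to those of $Q_t=\varphi(t)\cG^\delta_t$. By \eqref{mom}, $\E[(Q^n_t)^2]$ is bounded uniformly in $t$ and large $n$.

Now take $T_1,\ldots,T_l$ iid uniform on $[0,1]$ and independent of everything else. As $n\to\infty$, $l^{-1}\sum_iQ^n_{T_i}$ converges in law to $l^{-1}\sum_iQ_{T_i}$. These two averages are within $C/\sqrt l$ in $L^2$ of $\int_0^1Q^n_tdt=M^h_n(\varphi)$ and $\int_0^1Q_tdt=N^\delta(\varphi)$ respectively. Letting $l\to\infty$ gives the result.
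\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
(i) Here $\gamma^2\sigma^2<2$. Choose $\chi\in(\gamma^2\sigma^2/2,1)$, then $p\in(1,2]$ with $p\chi<1$, and set
$$\zeta=1-1/p-(p-1)\chi=(p-1)(1/p-\chi)>0.$$
We have $\Lambda(px)-p\Lambda(x)\sim p(p-1)x^2/2$ as $x\downarrow0$, and $\psi^n_j\leq u_j$. By \eqref{srt}, there is $h_0$, independent of $n$, such that the term of index $j\geq h_0$ in \eqref{mom} is at most $p(p-1)\chi/j$. Hence
\begin{equation}\label{lp}
\max_{k\leq n}\|\cE^h_k\|_p\leq C(n/h)^{(p-1)\chi},\qquad h_0\leq h\leq n.
\end{equation}
For $h_0\leq h\leq h'\leq(2h)\wedge n$, the variables $\varphi(k/n)(\cE^h_k-\cE^{h'}_k)$ are centered given $\cF_{k-h'}$. So \eqref{vbe} and \eqref{lp} yield
$$\|M^h_n(\varphi)-M^{h'}_n(\varphi)\|_p\leq C(h/n)^\zeta.$$
We sum this bound along the lags $h_0,2h_0,4h_0,\ldots$, stopped at $\lceil\delta n\rceil$. By \eqref{lp}, Lemma \ref{short} applies with $h=h_0$. We obtain, with $C$ independent of $\delta$,
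\begin{equation}\label{approx}
\limsup_{n\to\infty}\E\big|M_n(\varphi)-M_n^{\lceil\delta n\rceil}(\varphi)\big|\leq C\delta^\zeta.
\end{equation}

The same argument works in continuous time. By \eqref{cov}, $\|\cG^\delta_t\|_p\leq C\delta^{-(p-1)\chi}$. For $\delta\leq\delta'\leq2\delta<1$, the variable $D_t=\varphi(t)(\cG^\delta_t-\cG^{\delta'}_t)$ is centered given $(W_s)_{s\leq t-\delta'}$. Set $D_t=0$ for $t>1$. In
$$\int_0^1D_tdt=\int_0^{\delta'}\sum_{i\geq0}D_{t+i\delta'}\,dt,$$
the inner sum is made of martingale differences, so $\|N^\delta(\varphi)-N^{\delta'}(\varphi)\|_p\leq C\delta^\zeta$. Thus $N^\delta(\varphi)$ converges in $L^p$, and almost surely along $\delta=2^{-m}$. Using a countable dense set of functions $\varphi$, we get a limiting random measure $N$ with $\E[N(dt)]=dt$. Lemma \ref{long} and \eqref{approx} now show that $M_n(\varphi)$ converges in law to $N(\varphi)$.\\

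\noindent (ii) We first reduce to the Gaussian case by a domination argument in the manner of Lenglart's inequality. Let $h=\lceil\delta n\rceil$ and $\tau\in(0,1)$. The events $A_k=\{n^{-1}\sum_{i\leq k}\cE^h_i\leq\tau\}$ decrease with $k$, and $A_k\in\cF_{k-h}$. Therefore
$$\E\Big[\frac1n\sum_{k=1}^n\cE_k\one_{A_k}\Big]=\E\Big[\frac1n\sum_{k=1}^n\cE^h_k\one_{A_k}\Big]\leq\tau.$$
All the $A_k$ occur when $M^h_n([0,1])\leq\tau$. Markov's inequality and Lemma \ref{long} give
$$\limsup_{n\to\infty}\PP\big[M_n([0,1])>\sqrt\tau\big]\leq\sqrt\tau+\PP\big[N^\delta([0,1])\geq\tau\big].$$

It remains to check that $N^\delta([0,1])\to0$ in probability along $\delta=2^{-m}$, which is Kahane's classical argument. Attach independent centered Gaussian variables of variance $\sigma^2\log2$ to the dyadic intervals of generations $1,\ldots,m$, and let $\omega'_t$ be the sum over those containing $t$. The covariance of $\omega'$ is at most $\sigma^2\log(2/(\delta+|t-s|))$. The variable
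$$I_m=\int_0^1\exp\Big(\gamma\omega'_t-\frac{\gamma^2}2\E[(\omega'_t)^2]\Big)dt$$
is the mass of a dyadic cascade whose mean one weights $R$ satisfy $\E[R\log R]=\frac12\gamma^2\sigma^2\log2\geq\log2$. Under this condition, $I_m\to0$ almost surely, see \cite{KP}.

Fix $t_0\in(0,1)$. By \eqref{cov}, there is a constant $v$ with the following property for all large $m$: if $\xi$ is an independent centered Gaussian variable of variance $v$, the covariance of $\omega^\delta+\xi$ dominates that of $\omega'$ pointwise on $[t_0,1]^2$. Kahane's inequality \cite{Ka} states that the expectation of a concave function of the integral of the normalized exponential of a Gaussian field can only decrease when the covariance increases pointwise. Hence
$$\E\big[1\wedge\big(e^{\gamma\xi-\gamma^2v/2}N^\delta([t_0,1])\big)\big]\leq\E[1\wedge I_m]\longrightarrow0.$$
So $N^\delta([t_0,1])\to0$ in probability. Since $\E[N^\delta([0,t_0])]=t_0$ is arbitrarily small, the proof is complete.
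\end{proof}

\appendix

\section{Appendix}

\subsection{Truncation and a tail inequality}

\noindent Assume $(T_\beta)$. Together with the finite variance, it gives $n\PP[|\varepsilon_1|>\tau(b_n\wedge\sqrt n)]\to0$ for every $\tau>0$. So we can choose $L_n$ with
$$L_n=o(b_n\wedge\sqrt n),\qquad n\,\PP[|\varepsilon_1|>L_n]\to0.$$
Let $m_n=\E[\varepsilon_1\one_{|\varepsilon_1|\leq L_n}]$ and $\bar\varepsilon_j=\varepsilon_j\one_{|\varepsilon_j|\leq L_n}-m_n$. These variables are centered, bounded by $2L_n$ and have variance at most one. Since $\varepsilon_1$ is centered, $|m_n|\leq\PP[|\varepsilon_1|>L_n]^{1/2}$. Thus
\begin{equation}\label{trunc}
m_n=o(n^{-1/2}),\qquad\PP[\varepsilon_j=\bar\varepsilon_j+m_n\text{ for all }j\leq n]\to1.
\end{equation}
The next lemma is a form of Hoffmann-J{\o}rgensen's inequality \cite{HJ}. We recall its proof.

\begin{lemma}\label{hj}
Let $S_1,\ldots,S_l$ be random vectors in finite dimensional normed spaces, with any joint law. Suppose that each $S_i$ is a finite sum of independent centered vectors of norm at most $L$, and that $\E\|S_i\|\leq v$. Then, for $t>0$ and every integer $q\geq2$,
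$$\PP[\|S_i\|>q(t+L)]\leq(v/t)^q,\qquad\E\Big[\max_{i\leq l}\|S_i\|\Big]\leq q(L+2l^{1/q}v).$$
\end{lemma}

\begin{proof}
Let $(P_j)$ be the partial sums of $S_i$. Set $j_0=0$ and $j_{k+1}=\inf\{j>j_k:\|P_j-P_{j_k}\|>t\}$. By Doob's and Jensen's inequalities, given $j_k=j$, the probability that $j_{k+1}<\infty$ is at most $\E\|S_i-P_j\|/t\leq v/t$. So $\PP[j_q<\infty]\leq(v/t)^q$. When $j_q=\infty$, $S_i$ is the sum of at most $q$ pieces of norm at most $t+L$. This gives the first bound. The second follows from a union bound and $\int_0^\infty\min(1,l(v/t)^q)dt\leq2l^{1/q}v$.
\end{proof}

\subsection{Proof of Proposition \ref{tight1}}

\noindent Here $b_n=1/(\eta_n\sqrt n)$ and $Y^n_t=y^n_{nt}/b_n$. By \eqref{sub} and \eqref{trunc}, $|m_n|U^n_{n-1}=o(b_n)$, so we may replace the $\varepsilon_j$ by the $\bar\varepsilon_j$. Put $\xi_j=e^{-j/n}\bar\varepsilon_j$ and $\tilde\psi_j=e^{-j/n}\psi^n_j$. Then
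$$\sum_{j=1}^k\psi^n_{k-j}\bar\varepsilon_j=e^{k/n}x_k,\qquad x_k=\sum_{j=1}^k\tilde\psi_{k-j}\xi_j.$$
Fix $\alpha'\in(1/2,\alpha)$, $\kappa=\alpha'-1/2$ and an integer $q\geq2/\kappa$, so that $q\geq4$. We prove that, for $0<\delta\leq1/2$ and $n$ large enough,
\begin{equation}\label{goal}
\E\Big[\max_{k,k'\leq n,\ |k-k'|\leq\delta^4n}|x_k-x_{k'}|\Big]\leq C(L_n+b_n\delta^{\kappa/2}),
\end{equation}
with $C$ independent of $\delta$. Since $x_0=0$ and $L_n=o(b_n)$, this gives the tightness of $(x_{nt}/b_n)$, which is preserved by the factor $e^{k/n}$.\\

\noindent\emph{Frequency decomposition.} We have $\Psi_n(\theta)=1/(1-w)$ with $|w|<1$, so $\operatorname{Re}\Psi_n>1/2$. Therefore
$$\rho(\theta):=\sum_{j\in\mathbb Z}\tilde\psi_{|j|}e^{-ij\theta}=2\operatorname{Re}\Psi_n(\theta)-1\quad\text{satisfies}\quad0\leq\rho\leq2|\Psi_n|.$$
This is the positive definiteness of renewal sequences, which goes back to Kendall \cite{Ke}. Let $h_*$ be the largest power of two not exceeding $\delta n$, and let $h$ range over $1,2,4,\ldots,h_*$. We partition $[-\pi,\pi]$ into the sets $I_h=\{\pi/(2h)<|\theta|\leq\pi/h\}$ for $h<h_*$ and $I_{h_*}=\{|\theta|\leq\pi/h_*\}$. Define the real sequences
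$$g_h(j)=\frac1{2\pi}\int_{I_h}e^{ij\theta}\rho(\theta)d\theta,\qquad x^h_k=\sum_{j=1}^kg_h(k-j)\xi_j.$$
Then $x=\sum_hx^h$. Because $\rho\geq0$ and $\tilde\psi_0=1$,
\begin{equation}\label{key}
|g_h(j)|\leq g_h(0),\qquad\sum_hg_h(0)=1.
\end{equation}
Let $v_h$ be the norm of $g_h$ in $\ell^2(\mathbb Z)$. Parseval's identity and Lemma \ref{fourier} give
\begin{equation}\label{vh}
v_h\leq Cb_n(h/n)^\kappa\quad(h<h_*),\qquad v_{h_*}\leq Cb_n.
\end{equation}
As $I_h\subset[-\pi/h,\pi/h]$, we also have $g_h(0)\leq v_h/\sqrt h$ and $\|g_h-g_h(\cdot-1)\|_{\ell^2}\leq\pi v_h/h$. Now
$$x^h_k-x^h_{k-1}=g_h(0)\xi_k+\sum_{j=1}^{k-1}\big(g_h(k-j)-g_h(k-1-j)\big)\xi_j.$$
We sum these increments, using Doob's inequality for the first terms and the triangle inequality for the second ones. For $m\leq h$, this gives
\begin{equation}\label{osc}
\E\Big[\max_{0\leq i\leq m}|x^h_{k+i}-x^h_k|\Big]\leq2\sqrt m\,g_h(0)+\frac{\pi mv_h}h\leq6v_h\sqrt{m/h}.
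\end{equation}

\noindent\emph{High frequencies.} For $h<h_*$, cover $\{0,\ldots,n\}$ by at most $2n/h$ intervals of length at most $h$. On each of them, the expected maximum of $|x^h|$ is at most $7v_h$, by \eqref{osc} and $\E|x^h_k|\leq v_h$. The restriction of $x^h$ to an interval is a sum over $j$ of independent centered vectors of uniform norm at most $2L_ng_h(0)$. By Lemma \ref{hj} and \eqref{vh},
$$\E\Big[\max_{k\leq n}|x^h_k|\Big]\leq C\big(L_ng_h(0)+b_n(h/n)^{\kappa-1/q}\big).$$
Thanks to \eqref{key}, the sum over $h<h_*$ is at most $C(L_n+b_n\delta^{\kappa/2})$.\\

\noindent\emph{Low frequencies.} Let $m=\lceil\delta^4n\rceil$, which is at most $h_*$ for large $n$. We apply Lemma \ref{hj} to the vectors $(x^{h_*}_{lm+i}-x^{h_*}_{lm})_{0\leq i\leq m}$, for $0\leq l<n/m$. Their summands have uniform norm at most $4L_n$. With \eqref{vh} and \eqref{osc}, we obtain
$$\E\Big[\max_{l,i}|x^{h_*}_{lm+i}-x^{h_*}_{lm}|\Big]\leq C\big(L_n+b_n(n/m)^{1/4}\sqrt{m/h_*}\big)\leq C(L_n+b_n\sqrt\delta).$$
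When $|k-k'|\leq m$, the difference $|x^{h_*}_k-x^{h_*}_{k'}|$ is at most three times this maximum. This proves \eqref{goal}.\qed

\subsection{Proof of Proposition \ref{tight2}}

\noindent Let $(x,r)=(s^n,\beta)$ if $\beta<1$, and $(x,r)=(y^n,\beta-1)$ if $\beta>1$. In both cases, the process under study is $V^n_t=x_{nt}/(b_nn^r)$. For $1\leq h\leq k\leq n$,
$$x_k-x_{k-h}=\sum_{j=0}^{k-1}c_j\varepsilon_{k-j},$$
where $c_j=U^n_j-U^n_{j-h}$ in the first case and $c_j=\psi^n_j-\psi^n_{j-h}$ in the second. We need two bounds on these coefficients.\\

\noindent Choose $\kappa>0$ and $\alpha'\in(0,\alpha)$ with $r+\kappa\leq1$ and $\beta+\kappa<\alpha'+1/2$. For $z=1/n+i\theta$ with $|\theta|\leq\pi$, the sum $\sum_jc_je^{-jz}$ equals $\Psi_n(\theta)(1-e^{-hz})/(1-e^{-z})$ in the first case and $\Psi_n(\theta)(1-e^{-hz})$ in the second. Since $|1-e^{-hz}|\leq2(h|z|)^{r+\kappa}$ and $|z|\leq C|1-e^{-z}|$, its modulus is at most $Ch^{r+\kappa}|z|^{\beta+\kappa-1}|\Psi_n(\theta)|$ in both cases. By Parseval's identity and Lemma \ref{fourier},
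\begin{align}
\sum_{j<n}c_j^2&\leq Ch^{2r+2\kappa}\eta_n^{-2}n^{2-2\beta-2\kappa}\int_{\mathbb R}(1+n|\theta|)^{2(\beta+\kappa-1-\alpha')}d\theta\notag\\
&\leq Cb_n^2h^{2r}(h/n)^{2\kappa}.\label{l2}
\end{align}

\noindent The second bound is that, uniformly in $h\leq n$,
\begin{equation}\label{linf}
L_n\max_j|c_j|=o(b_nh^r).
\end{equation}
For $\beta>1$, this follows from $|c_j|\leq1$. For $\beta<1$, \eqref{sub} gives $|c_j|\leq e/\eta_h$. If $\beta\geq\alpha$, then $1/\eta_h\leq Ch^\beta$ (by the additional assumption when $\beta=\alpha$), and we use $L_n=o(b_n)$. If $\beta<\alpha$, Potter's bounds give $1/\eta_h\leq C\eta_n^{-1}(h/n)^\beta=Cb_nh^\beta/\sqrt n$, and we use $L_n=o(\sqrt n)$.\\

\noindent Fix $\tau>0$ and an integer $q\geq2/\kappa$. By \eqref{l2}, \eqref{linf} and Lemma \ref{hj} with $t=L=\tau b_nh^r$, we have for large $n$ and all $h\leq k\leq n$,
$$\PP\Big[\Big|\sum_{j<k}c_j\bar\varepsilon_{k-j}\Big|>2q\tau b_nh^r\Big]\leq C\tau^{-q}(h/n)^2.$$
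Moreover, by \eqref{trunc}, \eqref{l2} and the Cauchy-Schwarz inequality, $|m_n\sum_{j<k}c_j|=o(b_nh^r)$ uniformly. We take a union bound over the powers of two $h\leq\delta n$ and the positive multiples $k\leq n$ of $h$. Outside an event of probability at most $C\tau^{-q}\delta+o(1)$, all these pairs satisfy
$$|x_k-x_{k-h}|\leq3q\tau b_nh^r.$$
An interval with integer endpoints is a union of non-overlapping dyadic intervals, with at most two of each length, and $x$ is affine between integers. On the same event, we therefore have $w_r(V^n,\delta)\leq C\tau$, where $C$ depends only on $r$ and $q$. Since $\tau$ is arbitrary, \eqref{crit} holds.\qed

\end{document}
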